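\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}{\langle\theta\rangle}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Limits of the Tracy--Widom Approximation for Eigenvalues of Laplace--Beltrami Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The eigenvalues of the Laplace--Beltrami operator on symmetric polynomials are indexed by partitions. We choose a partition of $n$ from the Plancherel measure and fix the parameter $\alpha>0$ of the operator. Jiang and Wang proved a Tracy--Widom limit for the eigenvalue when $\alpha=1$, and conjectured that in general the limit is multiplied by $3-2\alpha$. We show that there is no such factor, and then determine how accurate the approximation is. Locally it is false: the Tracy--Widom density must be multiplied by an explicit nonconstant theta function of period $n$. We prove this at every lattice point for rational $\alpha$, and on intervals of any fixed length for irrational $\alpha$. For rational $\alpha$, the total variation distance to the discretized Tracy--Widom law has a positive limit. For every $\alpha$, the Kolmogorov distance, minimized over all centerings and scalings, is asymptotic to an explicit positive constant times $n^{-1/6}$. The main tool is a joint local limit theorem for three statistics of a Plancherel partition.
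\end{abstract}

\section{Introduction}

The Jack polynomials diagonalize the Laplace--Beltrami operator
\[
\Delta_\alpha=\frac\alpha2\sum_i y_i^2\frac{\partial^2}{\partial y_i^2}+\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\frac{\partial}{\partial y_i}.
\]
Let $\kappa=(k_1,\dots,k_\ell)$ be a partition of $n$ with $\ell$ nonzero parts, and let $\kappa'$ be its transpose. Following Jiang and Wang (2021), we take $\ell$ variables. The eigenvalue indexed by $\kappa$ is then
\begin{equation}\label{eig}
\lambda_\kappa=n(\ell-1)+\alpha\,a(\kappa')-a(\kappa),\qquad a(\kappa)=\sum_i(i-1)k_i .
\end{equation}
The Plancherel measure is $P_n(\kappa)=n!/\Pi(\kappa)^2$, where $\Pi(\kappa)$ is the product of the hook lengths.

Jiang and Wang studied $\lambda_\kappa$ under four measures. Under $P_n$ with $\alpha=1$, their Theorem 4 says that $(\lambda_\kappa-2n^{3/2})/n^{7/6}$ converges to the GUE Tracy--Widom law $F_2$. For other $\alpha$, their Theorem 5 locates $\lambda_\kappa$ up to an error of order $n^{5/4}$. Their Conjecture 1 predicts that the limit on the scale $n^{7/6}$ is $F_2$ dilated by $3-2\alpha$.

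We ask how far these results can be improved. The weak limit turns out to be $F_2$ for every $\alpha$, but there is an obstruction to stronger forms of convergence. The first term of \eqref{eig} lies in $n\Z$, and the remaining terms fluctuate on the scale $n$. These fluctuations blur the lattice $n\Z$ without erasing it. What remains is a periodized Gaussian density, that is, a theta function.

To prove this we need the law of $(a(\kappa),a(\kappa'))$, down to single lattice points, given the exact value of $\ell$. Earlier work treats the two ingredients separately. The limit law of $\ell$ is due to Baik, Deift and Johansson (1999). Finite-size corrections were found by Baik and Jenkins (2013) in the Poissonized model, and by Bornemann (2024) for fixed $n$ under a hypothesis on complex zeros. The log-concavity of this law is studied by Li (2026) and Xia (2026). Kerov's central limit theorem (Ivanov and Olshanski, 2002) covers $a(\kappa')-a(\kappa)$. It does not directly cover $a(\kappa')+a(\kappa)$, which corresponds to a non-polynomial test function. The leading term of $a(\kappa)$ was found by Romik (2005), and its mean is studied further by Schachinger (2023). We know of no earlier joint local theorem for these statistics.

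\medskip\noindent\textbf{Organization of the paper:} Sections \ref{s11}--\ref{s13} state the results on eigenvalues, and Section \ref{s14} states the result on partitions behind them. Section \ref{proofs} contains the proofs. Two calculations are placed in Section \ref{app}.

\medskip\noindent\textbf{Notation:} Throughout, $\alpha>0$ is fixed and $f_2=F_2'$. The letters $c,C$ denote positive constants that may change from line to line. We write $\tO(z)$ for $O(z(\log n)^C)$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Set
\begin{gather*}
\gamma=\frac{128}{27\pi^2},\qquad v=\frac{2^{14}}{\pi^4}\sum_{k=3,5,7,\dots}\frac1{k^3(k^2-4)^4}\approx0.00997,\qquad
\sigma^2=\frac{(\alpha+1)^2}8+\frac{(\alpha-1)^2}4\,v,\\
\bar a=\gamma n^{3/2}-\frac n2,\qquad c_n=(\alpha-1)\bar a,\qquad b_n=\big(2+(\alpha-1)\gamma\big)n^{3/2}-\frac{\alpha n}2 .
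\end{gather*}
A point $x$ on the eigenvalue axis has a slow coordinate and a fast coordinate,
\[
s(x)=\frac{x-b_n}{n^{7/6}},\qquad y(x)=\frac{x-c_n}{n}.
\]

\subsection{Limit under Plancherel distribution}\label{s11}

\begin{theorem}\label{T1}
Let $\alpha>0$ and let $\kappa$ have law $P_n$. As $n\to\infty$,
\[
\left(\frac{\lambda_\kappa-(2+(\alpha-1)\gamma)n^{3/2}}{n^{7/6}},\ \frac{\lambda_\kappa-n(\ell-1)-c_n}{n}\right)
\]
converges weakly to a pair of independent variables with laws $F_2$ and $N(0,\sigma^2)$.
\end{theorem}

Thus Conjecture 1 of Jiang and Wang is false for every $\alpha\ne1$. The exponent $5/4$ in their Theorem 5 can be lowered to $7/6$ and no further.

\subsection{Local limit and the theta factor}\label{s12}

Define the nonconstant function of period one
\[
\vartheta(y)=\sum_{k\in\Z}e^{-2\pi^2\sigma^2k^2}e^{2\pi\ii ky}=\frac1{\sqrt{2\pi}\,\sigma}\sum_{j\in\Z}e^{-(y-j)^2/(2\sigma^2)}.
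\]
If $\alpha=p/q$ in lowest terms, then $\lambda_\kappa\in q^{-1}\Z$.

\begin{theorem}\label{T2}
Fix $\alpha>0$ and $w>0$. If $\alpha=p/q$ in lowest terms, assume that $w\in q^{-1}\Z$. Then
\begin{equation}\label{local}
\sup_{x\in\mathbb R}\left|\frac{n^{7/6}}{w}\,P_n(x<\lambda_\kappa\le x+w)-f_2(s(x))\,\vartheta(y(x))\right|\to0 .
\end{equation}
In the rational case, let $\nu_n(x)=F_2(s(x))-F_2(s(x-1/q))$ be the discretized Tracy--Widom law. Then
\begin{equation}\label{TV}
\sum_{x\in q^{-1}\Z}\big|P_n(\lambda_\kappa=x)-\nu_n(x)\big|\to\int_0^1|\vartheta(y)-1|\,dy>0 .
\end{equation}
\end{theorem}

For $\alpha=1$ we have $\vartheta(y)=1+2e^{-\pi^2}\cos2\pi y+\cdots$. The amplitude is about $10^{-4}$, far below the resolution of the simulation in Jiang and Wang (2021). As $\alpha\to0$, the amplitude tends to about $0.16$.

\subsection{The best possible rate of convergence}\label{s13}

Let
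\[
\psi(y)=\int_0^y(\vartheta-1)=\sum_{k\ge1}\frac{e^{-2\pi^2\sigma^2k^2}}{\pi k}\sin2\pi ky.
\]

\begin{theorem}\label{T3}
Fix $\alpha>0$. Uniformly in $x\in\mathbb R$,
\begin{equation}\label{edge}
P_n(\lambda_\kappa\le x)=F_2(s(x))+n^{-1/6}f_2(s(x))\,\psi(y(x))+o(n^{-1/6}).
\end{equation}
Moreover,
\begin{equation}\label{best}
\lim_{n\to\infty}n^{1/6}\inf_{a\in\mathbb R,\ b>0}\ \sup_x\left|P_n(\lambda_\kappa\le x)-F_2\Big(\frac{x-a}b\Big)\right|=\|f_2\|_\infty\|\psi\|_\infty>0 .
\end{equation}
\end{theorem}

\noindent\textbf{Comments.} (i) By \eqref{edge}, the Tracy--Widom density gives the correct probabilities, on compact ranges of $s$, for intervals of length $w_n$ with $n\ll w_n\ll n^{7/6}$. It fails for intervals of length $n/2$. The resolution of the approximation is therefore exactly of order $n$.

(ii) With the normalization in Theorem \ref{T1}, the Kolmogorov distance is asymptotic to $n^{-1/6}\|f_2\|_\infty(\alpha/2+\|\psi\|_\infty)$. Recentering removes the first summand, and \eqref{best} says that no affine change removes the second.

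(iii) We do not treat the $\alpha$-Jack measure of Conjecture 2 of Jiang and Wang; see Guionnet and Huang (2019) for its edge behavior. Under that measure, the central limit theorem of Fulman (2004) gives $Ee^{2\pi\ii\lambda_\kappa/n}\to e^{-\pi^2\alpha}\ne0$. So a periodic effect is present there too. We leave the corresponding local law open.

\subsection{A joint local limit theorem for random partitions}\label{s14}

Put $s_m=(m-2\sqrt n)/n^{1/6}$ and
\[
\varphi(z,z')=\frac{\sqrt2}{\pi\sqrt v}\exp\Big(-(z-z')^2-\frac{(z+z')^2}{2v}\Big).
\]

\begin{theorem}\label{T4}
Uniformly in the integers $m,r,r'$,
\[
n^{13/6}P_n\big(\ell=m,\ a(\kappa)=r,\ a(\kappa')=r'\big)=f_2(s_m)\,\varphi\Big(\frac{r-\bar a}n,\frac{r'-\bar a}n\Big)+o(1).
\]
\end{theorem}

The proof uses Fourier inversion, with three ranges of frequencies. At low frequencies we separate $\ell$ from the other statistics by the FKG inequality, in the manner of Newman (1980). We pass from $\{\ell\le m\}$ to $\{\ell=m\}$ by adding a box to the first column. The resulting second moment identity refines the argument by which Vershik and Kerov (1985) bounded the mean of $\ell$. At middle frequencies we use a determinantal inequality, and at high frequencies we resample small blocks of the diagram.

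\section{Proofs}\label{proofs}

We first collect some estimates for the Poissonized measure. We then prove Theorem \ref{T4} and deduce the other theorems.

\subsection{Preliminaries}\label{prelim}

Put $t=\sqrt n$, $L=\log t$, $\eps=t^{-1/3}$ and $R=\lceil3t\rceil$. Write
\[
N=|\kappa|,\qquad A=a(\kappa),\qquad A'=a(\kappa'),\qquad S=(N,A,A').
\]
A box $(i,j)$ contributes $(1,i-1,j-1)$ to $S$. The Poissonized Plancherel measure is $\PP(\kappa)=e^{-t^2}t^{2N}/\Pi(\kappa)^2$. We have $P_n=\PP(\cdot\mid N=n)$ and $\PP(N=n)\sim(2\pi)^{-1/2}t^{-1}$. Hence an event that holds w.o.p.\ under $\PP$ does so under $P_n$.

Place particles at the sites $k'_j-j$, $j\ge1$, and call the other sites holes. Let $\eta_x$ be the indicator of a particle at $x$. Then $\ell\le m$ means that there is no particle in $[m,\infty)$. Let $J_x=J_x(2t)$ be the Bessel function and put $\mathbf j_x=\sqrt t\,(J_x,J_{x+1})$. We use the following known facts.

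\begin{enumerate}
\item[(a)] Under $\PP$ the particles form a determinantal process, whose kernel is the orthogonal projection
\[
K(x,y)=\sum_{k\ge1}J_{x+k}J_{y+k},\qquad (x-y)K(x,y)=\det(\mathbf j_x,\mathbf j_y).
\]
Write $\rho_x=K(x,x)$ and $\phi_x=\arccos(x/2t)$. Uniformly for $|x|\le3t/2$ and for fixed $d\neq0$, we have $J_x^2\le C/t$, $\rho_x=\phi_x/\pi+o(1)$ and $K(x,x+d)=\sin(d\phi_x)/(\pi d)+o(1)$. See Borodin, Okounkov and Olshanski (2000) and Johansson (2001).

\item[(b)] For $|s_x|\le3L$ we have $J_x=\eps\Ai(s_x)+\tO(\eps^3)$. For $x=2t\cosh z$ with $z\ge0$ we have $|J_x|\le e^{-x(z-\tanh z)}$, so $\sum_{s_x\ge L}x^kJ_x^2$ is negligible for each $k$. Finally $\sum_xJ_x^2e^{\ii zx}=J_0(4t\sin(z/2))$. See Olver et al.\ (2010), Sections 10.20, 10.14 and 10.23.

\item[(c)] The number of particles in a set on which $K$ has finite trace is distributed as a sum of independent Bernoulli variables. Their means are the eigenvalues of the restricted kernel (Hough et al., 2006). The $\eta_x$ are negatively associated (Lyons, 2003). Consequently Hoeffding's inequality applies to sums of bounded increasing functions of disjoint groups of them (Dubhashi and Ranjan, 1998).

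\item[(d)] The measures $P_k$ are the marginals of a Markov chain which adds one box at each step, passing from $\kappa$ to $\mu$ with probability $\Pi(\kappa)/\Pi(\mu)$ (Vershik and Kerov, 1985).
\end{enumerate}

Define the height function and its associated quantities by
\[
h(x)=\sum_{y\ge x}\eta_y,\qquad \bar h=\EE h,\qquad \delta=h-\bar h,\qquad \omega(x)=2\bar h(x)+x .
\]
Let $Y$ take the value $y\in\Z$ with probability $J_y^2$. It is symmetric, $\EE Y^2=2t^2$, and $\bar h(x)=\EE(Y-x)_+$. Thus $\omega(x)=\EE|Y-x|$.

The diagonal $i-j=x$ of $\kappa$ contains $h(x)-\max(-x,0)$ boxes. Summing $i+j-1$ along each diagonal gives $A+A'+N=\sum_xh(x)(h(x)+x)$. In Section \ref{app1} we check that
\begin{equation}\label{mean}
\sum_x\bar h(x)(\bar h(x)+x)=2\gamma t^3+O(t).
\end{equation}
Let $\mathcal G$ be the event that $\kappa$ fits in the $R\times R$ square. By (b) and the symmetry under transposition, $\mathcal G$ holds w.o.p. On $\mathcal G$, the values $\delta(x)$ with $|x|>R$ are deterministic and decay exponentially. Therefore, on $\mathcal G$,
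\begin{equation}\label{dec}
\begin{gathered}
N-t^2=\sum\delta(x)+o(1),\qquad A-A'=\sum x\,\delta(x)+o(1),\\
A+A'+N-2\gamma t^3=\sum\omega(x)\delta(x)+Q+O(t),\qquad Q=\sum\delta(x)^2 .
\end{gathered}
\end{equation}
Here the sums run over $|x|\le R$, and \emph{the error terms are deterministic}.

\begin{lemma}\label{conc}
For any real function $u$,
\begin{equation}\label{var}
\operatorname{Var}\sum_{|x|\le R}u(x)h(x)\le2t^2\max_{|x|\le R}u(x)^2.
\end{equation}
There are numbers $D_x\ge1$ with $\sum_{|x|\le R}D_x\le CtL^4$ such that, w.o.p., $\delta(x)^2\le D_x$ for all $|x|\le R$. Also, w.o.p.,
\begin{equation}\label{box}
|N-t^2|\le CtL^2,\qquad |A-\bar a|+|A'-\bar a|\le Ct^2L^2 .
\end{equation}
Finally, $E_n(A-\bar a)^2=E_n(A'-\bar a)^2\le Ct^4$.
\end{lemma}

\begin{proof}
The variance of $\sum f(y)\eta_y$ is $\frac12\sum_{x,y}(f(x)-f(y))^2K(x,y)^2$. By (a),
\[
\sum_{x,y}(x-y)^2K(x,y)^2\le\Big(\sum_x|\mathbf j_x|^2\Big)^2=4t^2,
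\]
and \eqref{var} follows. Parseval's identity, (b) and $J_0(z)^2\le C\min(1,1/|z|)$ give $\sum J_y^4\le CL/t$. Hence
\[
\sum_yK(y,y+d)^2\le d^{-2}\sum_y|\mathbf j_y|^4\le CtL/d^2.
\]
Use this bound for $d\le t$ and the previous one for $d>t$. We obtain
\[
\sum_x\operatorname{Var}h(x)=\sum_{d\ge1}d\sum_yK(y,y+d)^2\le CtL^2 .
\]
Take $D_x=L^2\operatorname{Var}h(x)+L^4$. By (c) and Bernstein's inequality, $\PP(\delta(x)^2>D_x)\le2e^{-cL^2}$. Now \eqref{box} follows from \eqref{dec} and the Cauchy--Schwarz inequality.

From \eqref{dec} and \eqref{var} we get $\EE(A-\bar a)^2\le Ct^4$; on the exceptional event we use $A\le N^2$. By (d), $A$ is stochastically increasing in $N$. Thus $E_n(A-\bar a)_+^2\le\EE(A-\bar a)^2/\PP(N\ge n)$. The negative part is bounded in the same way using $\{N\le n\}$.
\end{proof}

\begin{lemma}\label{clt}
Under $\PP$, with $\xi_1,\xi_2,\xi$ independent standard normal variables,
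\[
\Big(\frac{N-t^2}t,\frac{A-A'}{t^2},\frac{A+A'-2\bar a}{t^2}\Big)\to\Big(\xi_1,\frac{\xi_2}{\sqrt2},3\gamma\xi_1+\sqrt v\,\xi\Big)\quad\text{weakly}.
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. For $u\in C[-4,4]$ define
\[
Z(u)=\frac2\pi\sum_{k\ge1}\frac{\xi_k}{\sqrt k}\int_0^\pi u(2\cos\phi)\sin k\phi\,\sin\phi\,d\phi,\qquad
Z_t(u)=\frac1t\sum_{|x|\le R}u(x/t)\delta(x).
\]
Let $\Omega(x)=\frac2\pi(x\arcsin\frac x2+\sqrt{4-x^2})$ for $|x|\le2$, and $\Omega(x)=|x|$ otherwise.

We recall Kerov's theorem (Ivanov and Olshanski, 2002, Theorem 7.1). Let $\bar\kappa$ be the boundary of the rotated diagram, scaled to have area $2$. Under $P_N$, as $N\to\infty$, the integrals $\frac{\sqrt N}2\int u\,(\bar\kappa-\Omega)$ converge, jointly for polynomials $u$, to the series $Z(u)$ with its first term omitted. Call this limit $Z'(u)$.

Take $u(x)=x^k$ and $M_k=\frac12\int x^k(\Omega-|x|)\,dx$. Conditioning on $N$ and applying the midpoint rule to each box gives
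\[
\frac1t\sum_{(i,j)\in\kappa}\Big(\frac{i-j}t\Big)^k=tM_k\Big(\frac N{t^2}\Big)^{(k+2)/2}+\Big(\frac{\sqrt N}t\Big)^{k+1}\frac{\sqrt N}2\int u\,(\bar\kappa-\Omega)+o_p(1).
\]
After subtracting $tM_k$, this converges to $\frac{k+2}2M_k\xi_1+Z'(u)$, where $\xi_1$ is the limit of $(N-t^2)/t$. Integration by parts gives $\frac{k+2}2M_k=\frac1{2\pi}\int_{-2}^2x^k\sqrt{4-x^2}\,dx$, so the limit is $Z(u)$. The variance bound \eqref{var} allows us to center at the mean instead. Thus $Z_t(u)\to Z(u)$ jointly for polynomials.

By \eqref{var} and Weierstrass approximation, $Z_t(u_t)\to Z(u)$ jointly whenever $u_t\to u$ uniformly and $u$ is continuous. By (b), $Y/t$ converges weakly to $2\cos U$ with $U$ uniform on $[0,2\pi]$. Hence $\omega(tx)/t\to\EE|x-2\cos U|=\Omega(x)$ uniformly on $[-4,4]$. Since $Q=\tO(t)$ w.o.p., \eqref{dec} shows that the limit in the lemma is $(Z(1),Z(x),Z(\Omega))$. Here $Z(1)=\xi_1$ and $Z(x)=\xi_2/\sqrt2$. Section \ref{app2} gives
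\begin{equation}\label{ZO}
Z(\Omega)=\frac{128}{\pi^2}\sum_{k\text{ odd}}\frac{\xi_k}{k^{3/2}(k^2-4)^2},
\end{equation}
which finishes the proof.
\end{proof}

Put $G_m=\PP(\ell\le m)$ and $g_m=\PP(\ell=m)$. Let $\kappa^+$ be $\kappa$ with a new row of length one, and set $\beta(\kappa)=t\,\Pi(\kappa)/\Pi(\kappa^+)$. Then $\PP(\kappa^+)=\beta^2\,\PP(\kappa)$. By (d),
\begin{equation}\label{grow}
t\big(P_k(\ell\le m)-P_{k+1}(\ell\le m)\big)=E_k[\beta;\ell=m],\qquad \partial_tG_m=-2\,\EE[\beta;\ell=m].
\end{equation}
Sharper forms of the first estimate below are in Baik and Jenkins (2013) and Bornemann (2024). We include a proof because we need it uniformly in $m$.

\begin{lemma}\label{len}
Uniformly in $m$,
\begin{gather}
G_m=F_2(s_m)+\tO(\eps^2),\qquad g_m=\eps f_2(s_m)+\tO(\eps^2),\label{Gm}\\
\mathcal E_m:=\EE[(\beta-1)^2;\ell=m]+\PP(\ell=m+1,\ k_{m+1}\ge2)=\tO(\eps^3).\label{Em}
\end{gather}
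Also $|s_\ell|\le L$ w.o.p.
\end{lemma}

\begin{proof}
{\it Step 1: the distribution function.} We have $G_m=\det(1-K_m)$ on $\ell^2(\Z_{\ge0})$, where $K_m=H_m^2$ and $H_m(x,y)=J_{m+x+y+1}$. Likewise $F_2(s_m)=\det(1-\mathcal A^2)$, where $\mathcal A$ has kernel $\Ai(s_m+x+y)$ on $L^2(0,\infty)$.

For a trace class operator $0\le X\le1$, the adjugate $\det(1-X)(1-X)^{-1}$ has norm at most one. So $X\mapsto\det(1-X)$ is $1$-Lipschitz in trace norm on such operators.

Suppose $s_m\ge-2L$. Let $\mathsf P$ be the projection onto functions constant on each $[j\eps,(j+1)\eps)$, and identify its range with $\ell^2(\Z_{\ge0})$. By (b) and the midpoint rule, $\tO(\eps^{-2})$ entries of $H_m-\mathsf P\mathcal A\mathsf P$ are $\tO(\eps^3)$, and the rest have negligible square sum. In Hilbert--Schmidt norm this gives $\|H_m-\mathsf P\mathcal A\mathsf P\|_2=\tO(\eps^2)$. We also have $\|\mathcal A\|_2=\tO(1)$, and $\|(1-\mathsf P)\mathcal A\|_2=\tO(\eps)$ by Poincar\'e's inequality.

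The operators $\mathsf P\mathcal A^2\mathsf P-(\mathsf P\mathcal A\mathsf P)^2$ and $\mathcal A^2-\mathcal A\mathsf P\mathcal A$ are nonnegative, with trace at most $\|(1-\mathsf P)\mathcal A\|_2^2$. Moreover $\det(1-\mathsf P\mathcal A^2\mathsf P)=\det(1-\mathcal A\mathsf P\mathcal A)$. Together these facts give $G_m=F_2(s_m)+\tO(\eps^2)$.

For $s_m=-L+O(1)$ we have $\|\mathcal A\|_2^2\ge cL^{3/2}$. Hence $G_m\le e^{-\|H_m\|_2^2}$ and $F_2(s_m)\le e^{-\|\mathcal A\|_2^2}$ are negligible. Monotonicity covers all smaller $m$. The upper tail of $\ell$ is controlled by (b). Since $f_2'$ is bounded, the estimate for $g_m$ follows by taking differences.

{\it Step 2: an identity for $\mathcal E_m$.} The map $\kappa\mapsto\kappa^+$ is a bijection from $\{\ell=m\}$ onto $\{\ell=m+1,\ k_{m+1}=1\}$. Expanding the square and using \eqref{grow}, we get
\[
\mathcal E_m=g_m+g_{m+1}+\partial_tG_m .
\]
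In particular $\mathcal E_m\le g_m+g_{m+1}$, which is negligible for $s_m<-2L$.

Put $\mathbf u=(J_{m+x})_{x\ge0}$ and $\mathbf v=(J_{m+x+1})_{x\ge0}$. By (a) and $\partial_tJ_x=J_{x-1}-J_{x+1}$,
\[
K_{m-1}=K_m+\mathbf u\mathbf u^T,\qquad K_{m+1}=K_m-\mathbf v\mathbf v^T,\qquad \partial_tK_m=\mathbf u\mathbf v^T+\mathbf v\mathbf u^T .
\]
Let $\mathcal R=G_m(1-K_m)^{-1}$, so that $0\le\mathcal R\le1$. Then $g_m=\mathbf u^T\mathcal R\mathbf u$, $g_{m+1}=\mathbf v^T\mathcal R\mathbf v$ and $\partial_tG_m=-2\mathbf u^T\mathcal R\mathbf v$. Therefore
\[
\mathcal E_m=(\mathbf u-\mathbf v)^T\mathcal R(\mathbf u-\mathbf v)\le\sum_{x\ge m}(J_x-J_{x+1})^2 .
\]
For $s_m\ge-2L$, fact (b) shows that this sum has $\tO(\eps^{-1})$ terms of size $\tO(\eps^4)$ and a negligible tail.
\end{proof}

The Cauchy--Schwarz inequality, \eqref{Gm} and \eqref{Em} give
\begin{equation}\label{beta}
\EE[\,|\beta-1|;\ell=m]\le\EE[\,|\beta^2-1|;\ell=m]\le\mathcal E_m+2\sqrt{g_m\mathcal E_m}=\tO(t^{-2/3}).
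\end{equation}

\subsection{Proof of Theorem \ref{T4}}

For $\theta=(\theta_0,\theta_1,\theta_2)\in[-\pi,\pi]^3$ set
\[
\Phi(\theta)=\EE e^{\ii\theta\cdot S},\qquad \Phi_m(\theta)=\EE[e^{\ii\theta\cdot S};\ell=m],\qquad \tau=|\theta_1|+|\theta_2|,\qquad \nt=t|\theta_0|+t^2\tau .
\]
The next three lemmas hold uniformly in $m$ and in the stated ranges of $\theta$. We write $\|z\|$ for the distance from $z$ to $2\pi\Z$.

\begin{lemma}\label{low}
If $\nt\le L^4$, then $\Phi_m(\theta)=g_m\Phi(\theta)+\tO(t^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\Delta_m=\Phi_m-g_m\Phi$. We bound the partial sums and the increments of this sequence.

The partitions in $\mathcal G$ form a finite distributive lattice, and $\PP$ is log-supermodular on it (Bj\"orner, 2011, Proposition 6.1). By the FKG inequality, increasing functions are nonnegatively correlated under $\PP(\cdot\mid\mathcal G)$. Adding a box within $\mathcal G$ changes $\theta\cdot S$ by at most $e=4L^4/t$. Thus $eN\pm\cos(\theta\cdot S)$ and $eN\pm\sin(\theta\cdot S)$ are increasing, as is $1_{\ell>m}$. Removing the conditioning changes the covariances negligibly. So, up to a negligible error,
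\[
\Big|\sum_{j\le m}\Delta_j\Big|=\big|\Cov(e^{\ii\theta\cdot S},1_{\ell>m})\big|\le2e\Cov(N,1_{\ell>m})=-et\,\partial_tG_m .
\]
By \eqref{grow}, \eqref{Gm} and \eqref{beta}, the right side is $\tO(t^{-1/3})$.

On $\{\ell=m\}$ we have $S(\kappa^+)=S(\kappa)+(1,m,0)$. Hence
\[
\Phi_{m+1}=e^{\ii(\theta_0+m\theta_1)}\,\EE[\beta^2e^{\ii\theta\cdot S};\ell=m]+O(\mathcal E_m).
\]
For $m\le R$ we have $|\theta_0+m\theta_1|\le e$, and \eqref{beta} gives $\Phi_{m+1}-\Phi_m=\tO(t^{-2/3})$. For $m>R$ both terms are negligible. The case $\theta=0$ bounds $g_{m+1}-g_m$, so $\Delta_{m+1}-\Delta_m=\tO(t^{-2/3})$.

Compare $\Delta_m$ with the average of $k$ consecutive terms. This gives $\Delta_m=\tO(t^{-1/3}/k+kt^{-2/3})$. Take $k=\lceil t^{1/6}\rceil$.
\end{proof}

\begin{lemma}\label{mid}
If $\nt\le L^4$, then $|\Phi(\theta)|\le Ce^{-c\nt}+\tO(1/t)$. If $\nt\ge L^4$ and $\tau\le t^{-1/4}$, then $\Phi(\theta)$ and $\Phi_m(\theta)$ are negligible.
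\end{lemma}

\begin{proof}
We may assume $\nt\ge1$ and $\tau\le t^{-1/4}$. Put $\zeta=\min(1,|\theta_0|+t\tau)$, so that $t\zeta=\min(t,\nt)\ge1$. By \eqref{dec}, on $\mathcal G$,
\begin{equation}\label{phase}
\theta\cdot S=\text{const}+\sum_{|x|\le R}u(x)h(x)+\frac{\theta_1+\theta_2}2\,Q,
\end{equation}
where $u(x)=\theta_0+\theta_1(\bar h(x)+x-\frac12)+\theta_2(\bar h(x)-\frac12)$.

We first prove the following claim. There is $c>0$ such that, if a real function $\tilde u$ differs from $u$ at no more than $ct\zeta$ sites, then
\begin{equation}\label{claim}
\Big|\EE\Big[\exp\Big(\ii\sum_{|x|\le R}\tilde u(x)h(x)\Big);\ell\le m\Big]\Big|\le e^{-ct\zeta},\qquad 0\le m\le\infty .
\end{equation}

{\it Step 1: a determinantal bound.} Put $f(y)=\sum_{-R\le x\le\min(y,R)}\tilde u(x)$ and $\Gamma_y=e^{\ii f(y)}1_{y<m}$. The expectation in \eqref{claim} is $\EE\prod_y\Gamma_y^{\eta_y}=\det(1+B)$, where $B=K(\Gamma-1)K$. This operator is trace class, because $\Gamma_y=1$ for $y<-R$. Since $K^2=K$,
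\[
|\det(1+B)|^2\le e^{\tr(B+B^*+B^*B)}=\exp\Big(-\sum_{x,y}K(x,y)^2\big(1-\operatorname{Re}\overline{\Gamma_x}\Gamma_y\big)\Big).
\]
We have $1-\operatorname{Re}\overline{\Gamma_x}\Gamma_y\ge\frac12(1-\cos(f(y)-f(x)))$, also when one factor vanishes. So it suffices to prove
\begin{equation}\label{dir}
\sum_{x,y}K(x,y)^2\,\|f(y)-f(x)\|^2\ge ct\zeta .
\end{equation}

{\it Step 2: a lower bound on the kernel.} On $[-t,t]$, fact (a) gives $|\mathbf j_x|\le C$ and $|\det(\mathbf j_x,\mathbf j_{x+1})|\ge c$. In particular $|\mathbf j_x|\ge c$. Expanding $\mathbf j_x$ in the basis $\mathbf j_y,\mathbf j_{y+1}$, we find $|\det(\mathbf j_x,\mathbf j_y)|+|\det(\mathbf j_x,\mathbf j_{y+1})|\ge c$. Hence
\begin{equation}\label{ker}
\sum_{k=1}^dk^2K(x,x+k)^2\ge cd\qquad\text{if }d\ge1\text{ and }[x,x+d]\subset[-t,t].
\end{equation}

{\it Step 3: a lower bound on the phase.} We show that at least $t/8$ sites $x\in[-t/2,t/2]$ satisfy $\|u(x)\|\ge c_1\zeta$, for some $c_1>0$. On $[-t,t]$ we have $|u-\theta_0|\le C_0t\tau$. This settles the case $|\theta_0|\ge2C_0t\tau$.

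Otherwise $\zeta\le Ct\tau$. Note that
\[
u(x+1)-u(x)=\theta_1(1-\rho_x)-\theta_2\rho_x .
\]
The values of $\rho_x$ on $[-t/2,-t/4]$ and on $[t/4,t/2]$ lie in two fixed disjoint compact intervals. The affine function $\rho\mapsto\theta_1(1-\rho)-\theta_2\rho$ has modulus at least $c\tau$ throughout one of them. On the corresponding interval of sites, $u$ is monotone with increments of modulus between $c\tau$ and $\tau$. The number of sites there with $\|u(x)\|<c_1\zeta$ is at most
\[
(t\tau+2)\Big(\frac{2c_1\zeta}{c\tau}+1\Big)\le Cc_1t+t^{3/4}+2 .
\]
This is below $t/10$ when $c_1$ is small and $t$ is large, as required.

{\it Step 4: proof of \eqref{dir}.} Let $d=\max(1,\lfloor c_2/\zeta\rfloor)$, with $c_2$ small. For a site $x$ found in Step 3,
\begin{equation}\label{inc}
\|u(x)+\dots+u(x+k-1)\|\ge\tfrac12c_1\zeta k,\qquad1\le k\le d .
\end{equation}
This is clear if $d=1$. If $d>1$, then $\zeta=|\theta_0|+t\tau$ and $d\le c_2t$. Each summand then has modulus at most $C\zeta$, and differs from $u(x)$ by at most $\tau d\le c_2/t\le c_2\zeta$. So the modulus of the sum lies between $\frac12c_1\zeta k$ and $Cc_2\le\pi$, which proves \eqref{inc}.

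Since $\zeta d\le1$, changing $u$ at $ct\zeta$ sites affects \eqref{inc} for at most $ct$ values of $x$. For small $c$, at least $t/16$ values remain. For each of them apply \eqref{ker} at $x-1$. The left side of \eqref{dir} is then at least $c\,t\zeta^2d\ge c't\zeta$. This proves \eqref{claim}.

{\it Step 5: the quadratic term.} By Lemma \ref{conc}, we may replace $Q$ in \eqref{phase} by
\[
\widetilde Q=\sum_{|x|\le R}\min(\delta(x)^2,D_x)\le CtL^4
\]
at a negligible cost. If $\nt\le L^4$, then $\tau\widetilde Q=\tO(1/t)$, and the first assertion follows from \eqref{claim}.

Suppose $\nt\ge L^4$, and put $k=\lceil\tau tL^5+L^2\rceil$. Replacing $e^{\ii(\theta_1+\theta_2)\widetilde Q/2}$ by its Taylor polynomial of degree $k-1$ costs at most $e^{-k}$, which is negligible.

As a function of the integer $h(x)$, the $x$th summand of $\widetilde Q$ is a constant plus a finitely supported function. It is therefore the Fourier transform of a measure of total variation at most $CD_x^{3/2}$. These variations sum to at most $t^2$. Thus the Taylor polynomial is a superposition, of total variation at most $t^{2k}$, of functions $\exp(\ii\sum z_jh(x_j))$ involving fewer than $k$ sites.

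We have $\tau t\le t^{-1/4}\,t\zeta$ and $L^4\le t\zeta$, so $kL=o(t\zeta)$. Hence \eqref{claim} applies to every term. The total is at most $t^{2k}e^{-ct\zeta}$, which is negligible. Taking $m=\infty$ gives the result for $\Phi$, and taking differences in $m$ gives it for $\Phi_m$.
\end{proof}

\begin{lemma}\label{high}
If $\tau\ge t^{-1/4}$, then $\Phi(\theta)$ and $\Phi_m(\theta)$ are negligible.
\end{lemma}

\begin{proof}
{\it Step 1: blocks.} Take $M=\lfloor t^{3/5}\rfloor$ blocks of four consecutive sites, starting at the points $b\lfloor t^{2/5}/3\rfloor$, $1\le b\le M$. They lie in $[0,t/2]$. Call a block \emph{active} if it contains exactly two particles.

By (a), the eigenvalues of $K$ restricted to a block stay in a compact subset of $(0,1)$. By (c), each block is active with probability at least $c$. Its indicator is the difference of the increasing indicators of ``at least two particles'' and ``at least three particles''. Apply Hoeffding's inequality to each family. It follows that w.o.p.\ at least $cM$ blocks are active.

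{\it Step 2: the weight of one move.} Adding a box moves a particle from some site $x-1$ to $x$. The hook lengths are the distances from particles to holes on their left. So the move multiplies $\PP(\kappa)$ by $t^2e^{-2X_x}$, where
\[
X_x=\sum_{d\ge1}(1-\eta_{x-1-d}+\eta_{x+d})\log(1+1/d).
\]
Let $0\le x\le t/2$. Since $\rho_y-\rho_{y+1}=J_{y+1}^2\le C/t$ for $|y|\le t$, the terms with $d\le t/4$ contribute $L+O(1)$ to $\EE X_x$. The remaining terms contribute at most $4\omega(x)/t=O(1)$. The coefficients are square summable, so Hoeffding's inequality applied to the two sides of $x$ gives
\[
\PP\big(|X_x-L|>L^{2/3}\big)\le Ce^{-cL^{4/3}}.
\]
Thus w.o.p.\ $|X_x-L|\le L^{2/3}$ for all $0\le x\le t/2$.

{\it Step 3: the conditional law.} Call two partitions equivalent if they differ only by rearranging particles inside active blocks. Call a class \emph{good} if some member satisfies the conclusions of Steps 1 and 2 and has a particle in $[t,\infty)$. The good classes carry overwhelming probability, and $\ell$ is constant on each of them. It suffices to show that the conditional mean of $e^{\ii\theta\cdot S}$ on a good class is negligible.

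The class has a smallest partition. All its members are obtained by adding, for each active block $b$, one of the six diagrams $\mu_b$ inside a fixed $2\times2$ square. Hence $S$ is a constant plus a sum of functions of the individual $\mu_b$.

Let $z_j=k'_j-j$. For any sufficiently large $n_0$, Frobenius' formula reads
\[
\frac1{\Pi(\kappa)}=\frac{\prod_{j<j'\le n_0}(z_j-z_{j'})}{\prod_{j\le n_0}(z_j+n_0)!}.
\]
So the conditional law is proportional to $e^U\prod_b\nu_b(\mu_b)$, where $U=\sum_{b<b'}U_{bb'}(\mu_b,\mu_{b'})$. Here $\nu_b$ is the conditional law of $\mu_b$ when all the other diagrams are empty. Each $U_{bb'}$ is a mixed second difference of $2\sum\log|z-z'|$ over the two blocks. Consequently
\[
\sum_{b<b'}\|U_{bb'}\|_\infty\le C\sum_{b<b'}\frac{t^{-4/5}}{(b'-b)^2}\le Ct^{-1/5}.
\]
Within the class each $X_x$ varies by $O(1)$, since the blocks have bounded size and are spaced about $t^{2/5}/3$ apart. By Step 2, every value of every $\nu_b$ is at least $e^{-CL^{2/3}}\ge t^{-1/100}$.

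{\it Step 4: cancellation.} Suppose that adding the first box of a square changes $\theta\cdot S$ by $\chi$. Adding its lower or its right neighbor then changes $\theta\cdot S$ by $\chi+\theta_1$ or by $\chi+\theta_2$. One of these three numbers is at distance at least $\tau/4$ from $2\pi\Z$. So the $\nu_b$-mean of the phase factor of block $b$ has modulus at most
\[
1-ct^{-1/50}\tau^2\le1-ct^{-0.52}.
\]
Fix $k$ and write $e^U=\sum_{j<k}U^j/j!+O(t^{-k/5})$. Each monomial in the $U_{bb'}$ involves at most $2k$ blocks. The other active blocks are independent under $\prod\nu_b$, and they contribute a factor of modulus at most $\exp(-ct^{0.08})$. The normalizing integral of $e^U$ is at least $1/2$. The conditional mean is therefore $O(t^{-k/5})$, and $k$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The region $\nt\le L^4$ has volume $\tO(t^{-5})$. Fourier inversion and Lemmas \ref{low}--\ref{high} give, uniformly in $m$ and $z\in\Z^3$,
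\begin{equation}\label{fac}
\PP(\ell=m,\ S=z)=g_m\PP(S=z)+\tO(t^{-11/2}).
\end{equation}
Dividing by $\PP(N=n)$, we obtain
\begin{equation}\label{facn}
P_n(\ell=m,\ A=r,\ A'=r')=g_mP_n(A=r,\ A'=r')+\tO(t^{-9/2}).
\end{equation}

Next consider $\Phi$, centered at $(t^2,\bar a,\bar a)$ and written in the variables $(t\theta_0,t^2\theta_1,t^2\theta_2)$. It converges pointwise by Lemma \ref{clt}. By Lemmas \ref{mid} and \ref{high} it also converges in $L^1$. So $t^5\PP(S=z)$ is uniformly approximated by the limiting Gaussian density.

Conditioning on $N=n$ sets $\xi_1=0$ in Lemma \ref{clt}. This gives, uniformly in $r,r'$,
\[
t^4P_n(A=r,\ A'=r')=\varphi\Big(\frac{r-\bar a}n,\frac{r'-\bar a}n\Big)+o(1).
\]
Insert this and \eqref{Gm} into \eqref{facn}. The error $\tO(t^{-9/2})$ is $o(t^{-13/3})$, and the theorem follows.
\end{proof}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

Write $T=\alpha A'-A=c_n+nW$, so that $\lambda_\kappa=n(\ell-1)+T$.

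\begin{proof}[Proof of Theorem \ref{T1}]
By Theorem \ref{T4}, $(s_\ell,(A-\bar a)/n,(A'-\bar a)/n)$ converges weakly to the law with density $f_2\otimes\varphi$. We have
\[
W=\frac{\alpha+1}2\cdot\frac{A'-A}n+\frac{\alpha-1}2\cdot\frac{A+A'-2\bar a}n .
\]
So $(s_\ell,W)$ converges to $F_2\otimes N(0,\sigma^2)$. The first coordinate in the theorem is $s_\ell+O_p(n^{-1/6})$, and the second is $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
{\it Step 1: reduction modulo $n$.} Let $I=(x,x+w]$. By \eqref{box}, we may restrict $(A,A')$ to a square of side $\tO(t^2)$. Then $\lambda_\kappa\in I$ forces $|\ell-y(x)|\le CL^2$. For each such value $m$ of $\ell$, there are $\tO(t^2)$ pairs $(r,r')$ in the square that give an eigenvalue in $I$. For these $m$, \eqref{Gm} gives $g_m=\eps f_2(s(x))+\tO(\eps^2)$. Summing \eqref{facn}, we get
\[
P_n(\lambda_\kappa\in I)=\big(\eps f_2(s(x))+\tO(\eps^2)\big)P_n(T\in I+n\Z)+\tO(t^{-5/2}).
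\]
As $n^{7/6}=t^{7/3}$, it remains to prove that, uniformly in $x$,
\begin{equation}\label{mod}
nP_n(T\in I+n\Z)=w\,\vartheta(y(x))+o(1).
\end{equation}

{\it Step 2: the characteristic function of $W$.} Put $\chi_n(z)=E_ne^{\ii zW}$. Inversion in the first variable gives
\[
|\chi_n(z)|\le Ct\int_{-\pi}^\pi|\Phi(\theta_0,-z/n,\alpha z/n)|\,d\theta_0,
\]
where the arguments are reduced modulo $2\pi$. Fix $B>0$. It is arbitrary if $\alpha$ is irrational, and it equals $\pi q$ if $\alpha=p/q$. Then $(-z,\alpha z)\notin2\pi\Z^2$ for $0<|z|\le B$.

By Lemmas \ref{mid} and \ref{high}, $|\chi_n(z)|\le Ce^{-c|z|}+\tO(1/t)$ for $|z|\le L^4$, and $\chi_n(z)$ is negligible for $L^4<|z|\le Bn$. Together with Theorem \ref{T1}, this gives
\begin{equation}\label{ser}
\sum_{2\pi|k|\le Bn}\big|\chi_n(2\pi k)-e^{-2\pi^2\sigma^2k^2}\big|\to0 .
\end{equation}

{\it Step 3: rational $\alpha$.} For $x\in q^{-1}\Z$, Fourier inversion on $\Z/qn\Z$ and \eqref{ser} yield
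\[
qn\,P_n(T\in x+n\Z)=\sum_{-qn/2<k\le qn/2}\chi_n(2\pi k)e^{-2\pi\ii ky(x)}=\vartheta(y(x))+o(1).
\]
Summing over the $qw$ lattice points of $I$ proves \eqref{mod}.

{\it Step 4: irrational $\alpha$.} We use the Beurling--Selberg functions (Vaaler, 1985). These are continuous functions $\Psi_-\le1_{(0,w]}\le\Psi_+$ with quadratic decay and $\int\Psi_\pm=w\pm2\pi/B$. Their Fourier transforms $\widehat\Psi_\pm(z)=\int\Psi_\pm(x)e^{-\ii zx}dx$ vanish outside $[-B,B]$. By Poisson summation and \eqref{ser},
\[
nE_n\sum_{j\in\Z}\Psi_\pm(T-x+nj)=\sum_k\widehat\Psi_\pm\Big(\frac{2\pi k}n\Big)\chi_n(2\pi k)e^{-2\pi\ii ky(x)}=\Big(w\pm\frac{2\pi}B\Big)\vartheta(y(x))+o(1).
\]
Letting $B\to\infty$ proves \eqref{mod}, and hence \eqref{local}.

{\it Step 5: total variation.} Take $w=1/q$ in \eqref{local}. The part of the sum in \eqref{TV} with $|s(x)|\le C$ equals
\[
\frac1{qn^{7/6}}\sum_{|s(x)|\le C}f_2(s(x))\,|\vartheta(y(x))-1|+o(1).
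\]
Over one period of $\vartheta$, the coordinate $s(x)$ changes by only $n^{-1/6}$. So this expression tends to $\int_{-C}^Cf_2\cdot\int_0^1|\vartheta-1|$. By Theorem \ref{T1}, the limit superior of the remaining part tends to zero as $C\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

We need to remove the Poissonization from \eqref{Gm} with an error smaller than $\eps$.

\begin{lemma}\label{dep}
Uniformly in $m$, we have $P_n(\ell\le m)=G_m+\tO(t^{-1/2})$.
\end{lemma}

\begin{proof}
Put $d_k=E_k[\beta;\ell=m]$. Sum the absolute errors in \eqref{fac} over the $\tO(t^5)$ lattice points allowed by \eqref{box}. With \eqref{beta}, this gives
\[
\sum_k\PP(N=k)\,|d_k-g_m|=\tO(t^{-1/2}).
\]
Let $e_k=\PP(N>k)$ for $k\ge n$, and $e_k=-\PP(N\le k)$ for $0\le k<n$. Then $\sum e_k=\EE N-n=0$. The ratio $|e_k|/\PP(N=k)$ decreases as $k$ moves away from $n$ on either side, so it is at most $Ct$. By \eqref{grow} and telescoping,
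\[
P_n(\ell\le m)-G_m=\frac1t\sum_ke_kd_k=\frac1t\sum_ke_k(d_k-g_m)=\tO(t^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
{\it Step 1: the expansion.} Write $y=y(x)$ and $s=s(x)=\eps(y+\frac12-2t)$. The event $\lambda_\kappa\le x$ is the event $\ell\le y+1-W$. Summing \eqref{facn} over the square in \eqref{box} gives, uniformly in $m$ and $z$,
\[
P_n(\ell=m,\ W\le z)=g_mP_n(W\le z)+\tO(t^{-1/2}).
\]
We use this for $|m-y|\le L^3$, and Lemma \ref{dep} for the event $\ell<y-L^3$. Since $|W|\le CL^2$ w.o.p., we obtain
\[
P_n(\lambda_\kappa\le x)=E_nG_{\lfloor y+1-W\rfloor}+\tO(t^{-1/2}).
\]
Let $\{\cdot\}$ denote the fractional part. Then $s_{\lfloor y+1-W\rfloor}=s+\eps(\frac12-\{y-W\}-W)$. By \eqref{Gm} and Taylor's formula,
\[
P_n(\lambda_\kappa\le x)=F_2(s)+\eps f_2(s)\,E_n\big(\tfrac12-\{y-W\}-W\big)+\tO(t^{-1/2}).
\]
The law of $W$ converges to $N(0,\sigma^2)$, and $E_nW^2$ is bounded by Lemma \ref{conc}. So $E_nW\to0$. The limit law is continuous and the fractional part is periodic, so $E_n(\frac12-\{y-W\})$ converges uniformly in $y$. The Fourier series $\frac12-\{z\}=\sum_{k\ge1}\sin(2\pi kz)/(\pi k)$ identifies the limit as $\psi(y)$. This proves \eqref{edge}.

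{\it Step 2: the lower bound.} The choice $a=b_n$, $b=n^{7/6}$ gives the upper bound in \eqref{best}. For the lower bound, consider choices $a,b$, depending on $n$, whose Kolmogorov distance $\mathcal D_n$ tends to zero. By Theorem \ref{T1} and convergence of types, $b/n^{7/6}\to1$ and $(a-b_n)/n^{7/6}\to0$.

Let $s^*$ maximize $f_2$ and let $y^*$ maximize the odd function $\psi$. Choose $x_\pm$ within distance $n$ of $b_n+s^*n^{7/6}$, with $y(x_\pm)\equiv\pm y^*$ modulo one. Between $x_-$ and $x_+$, both $F_2(s(x))$ and $F_2((x-a)/b)$ change by
\[
f_2(s^*)(x_+-x_-)n^{-7/6}+o(n^{-1/6}).
\]
By \eqref{edge}, the change in $P_n(\lambda_\kappa\le x)$ exceeds this by $2n^{-1/6}f_2(s^*)\psi(y^*)+o(n^{-1/6})$. That excess is at most $2\mathcal D_n$, which proves \eqref{best}.
\end{proof}

\section{Appendix}\label{app}

\subsection{Verification of (\ref{mean})}\label{app1}

Let $Y'$ be an independent copy of $Y$, and put $V=Y-Y'$. Since $\bar h(x)+x=\EE(x-Y')_+$, the left side of \eqref{mean} equals
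\[
\EE\sum_x(Y-x)_+(x-Y')_+=\frac1{12}\,\EE\big(|V|^3-|V|\big).
\]
Clearly $\EE|V|=O(t)$. Let $V_0=2t(\cos U-\cos U')$, where $U,U'$ are independent and uniform on $[0,2\pi]$. Both $V$ and $V_0$ have second moment $4t^2$. The identity
\[
|x|^3=\frac{12}\pi\int_0^\infty\Big(\cos zx-1+\frac{z^2x^2}2\Big)\frac{dz}{z^4}
\]
and fact (b) give
\[
\EE|V|^3-\EE|V_0|^3=\frac{12}\pi\int_0^\infty\big(J_0(4t\sin(z/2))^2-J_0(2tz)^2\big)\frac{dz}{z^4}.
\]
The range $z>1$ contributes $O(1)$. For $z\le1$, the two arguments are of order $tz$ and differ by $O(tz^3)$. Since $|(J_0^2)'(x)|\le C\min(x,1/x)$, this range contributes at most
\[
C\int_0^1\frac tz\min\Big(tz,\frac1{tz}\Big)dz=O(t).
\]
Finally, $|V_0|=4t\,|\sin\frac{U+U'}2|\,|\sin\frac{U-U'}2|$. The two sine factors are independent, and each has third moment $4/(3\pi)$. Thus $\frac1{12}\EE|V_0|^3=\frac{256}{27\pi^2}t^3=2\gamma t^3$.

\subsection{Verification of (\ref{ZO})}\label{app2}

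Put $F(\phi)=\Omega(2\cos\phi)=\frac4\pi\big((\frac\pi2-\phi)\cos\phi+\sin\phi\big)$ and $I_j=\int_0^\pi F(\phi)\cos j\phi\,d\phi$. The coefficient of $\xi_k$ in $Z(\Omega)$ is $(I_{k-1}-I_{k+1})/(\pi\sqrt k)$.

By symmetry, $I_j=0$ for odd $j$. We have $F''+F=\frac8\pi\sin\phi$ and $F'(0)=F'(\pi)=0$. Integrating by parts twice gives $I_j=16/(\pi(j^2-1)^2)$ for even $j$. For odd $k$ it follows that
\[
I_{k-1}-I_{k+1}=\frac{16}{\pi k^2}\Big(\frac1{(k-2)^2}-\frac1{(k+2)^2}\Big)=\frac{128}{\pi k(k^2-4)^2}.
\]
This proves \eqref{ZO}. The coefficient of $\xi_1$ is $128/(9\pi^2)=3\gamma$, and the squares of the other coefficients sum to $v$.

\end{document}
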